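# A One-Step Proof for Accurate and Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Xu and Gu bounded the sample complexity of differentially private mean estimation in terms of a tail function of the population. This letter gives a short proof of their theorem. The usual argument finds a range privately, clips fresh samples to it and adds noise. Here the estimate is a single draw from one explicit density, and the analysis consists of one integral and the concentration of two sample averages. When the centered distribution is given, we obtain the published bound for every moment order that the theorem allows. When only its tail function is given, the bound needs two corrections. We prove the corrected bound in the same way and show that both corrections are necessary.**

***Index Terms*—Differential privacy, mean estimation, heavy-tailed distribution, exponential mechanism.**

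## I. Introduction

The mean is often the first quantity that one wants to learn from a population. When the samples describe people, the published estimate should reveal little about any one of them. The standard formulation of this requirement is the following.

**Definition 1 (Differential Privacy [2]):** A randomized algorithm $\mathcal A$ on $\mathbb R^n$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if

$$\mathbb P[\mathcal A(X)\in E]\le e^{\varepsilon}\,\mathbb P[\mathcal A(X')\in E] \tag{1}$$

for all events $E$ and all datasets $X,X'$ that differ in one entry.

Private estimators of a univariate mean were given for Gaussian distributions by Karwa and Vadhan [3], and under moment conditions by Barber and Duchi [4] and by Kamath, Singhal and Ullman [5]. Yang, Xu and Gu [1, Theorem 1] put these cases in one framework. For a mean in $[-R,R]$, error $\alpha$ and failure probability $\beta$, their sample complexity is

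$$O\left(\log\frac1\beta\left(\frac1{\alpha^2}+\frac{T(\alpha)}{\varepsilon\alpha}+\frac{\log R}{\varepsilon}\right)\right), \tag{2}$$

where $T$ is the tail function defined in Section II.

The argument of [1] follows the two-stage design of [3], [5], which remains in use in recent work [6]. It can be shortened by using the selection step of Hopkins, Kamath and Majid [7, Sec. 5.1] in place of the histogram, and Bernstein's inequality in place of the median. This is the simplest earlier route known to us. It still needs two mechanisms, with the second analyzed conditionally on the output of the first. Table I lists the ingredients.

**TABLE I. Ingredients of the Proofs**

| Proof | Steps of the algorithm | Quantities to be bounded |
|---|---|---|
| [1], [5] | split the sample, private histogram, clip, Laplace noise, median of repetitions | bucket counts, histogram error, bias for a random interval, sampling error, Laplace tail, failure of the median |
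| Shortened with [7] | split the sample, private selection, clip, Laplace noise | counts, selection error, bias for a random interval, sampling error, Laplace tail |
| This letter | one draw | one integral, two fixed averages |

*The entry for [1] is based on the lemma and algorithm printed there. We have not consulted its supplement.*

Our tools come from earlier work. We apply the exponential mechanism [8] to Huber's estimating function [9]. This is an instance of the gradient mechanism of Reimherr and Awan [10], which is the closest earlier construction (see also Asi and Duchi [11]). The utility theorem in [10] is asymptotic and assumes strong convexity, which Huber's loss lacks. Clipping around each candidate appears in the multivariate exponential mechanisms of [5, Sec. 5] and [12], and Huber's estimator is made private by noisy gradient descent in [13]. Controlling a monotone estimating function at two fixed points is a device used by Catoni [14]. Treating near and far outputs separately is familiar from private median estimation [15].

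The question addressed here is whether these tools give (2) directly, with no range estimation and no loss of a logarithmic factor.

## II. Informal Statement of Results

They do. As in [1, Sec. II], the samples are $X_i=\mu+Z_i$, where $|\mu|\le R$ and the $Z_i$ are independent copies of a mean-zero variable $Z\sim\mathcal D$. Assume that $\mathbb E|Z|^{1+k}\le M$ for some $k\in(0,1]$, and put

$$G(x)=\mathbb E(|Z|-x)_+,\qquad T(\alpha)=\min\{x\ge0:G(x)\le\alpha\}. \tag{3}$$

Write $m=\mathbb E|Z|$. Since $|z|\le x+(|z|-x)_+$ and $|z|\le1+|z|^{1+k}$,

$$m\le T(\alpha)+\alpha,\qquad m\le 1+M. \tag{4}$$

Throughout, $\varepsilon>0$, $0<\alpha<1$ and $0<\beta\le1/2$. The theorem of [1] takes $R$ sufficiently large. For us it is enough that

$$R\ge\max\{2,\ 1/(m+\alpha)\}. \tag{5}$$

There are two readings of what the algorithm knows, and we treat both.

1. *The distribution is given up to translation.* This is the setting of the abstract of [1], and the one in which its Section II takes $T=G^{-1}$. Theorem 1 proves (2) for every $k\in(0,1]$. It also removes the factor $\log(1/\beta)$ from the term $\log R$.
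2. *Only the tail function is given.* This is the information that the algorithm of [1] uses. Under this reading (2) is false as printed, for any algorithm (Proposition 1). One must evaluate $T$ at $c\alpha$, where $c<1$ is any fixed constant, and for $k<1$ one must enlarge the term $1/\alpha^2$. Theorem 2 proves the bound with these two changes.

The printed statement of [1, Theorem 1] forms $G$ from the uncentered variable. If $T'$ is the resulting tail function, then $|\mu|\le T'(\alpha)+\alpha$, and hence $T(\alpha)\le2T'(\alpha)+\alpha$. Theorem 1 therefore gives (2) with $T'$ as well.

## III. Private Mean Estimation of General Distributions

This section states one lemma, the algorithm and its guarantees. Complete proofs are in Appendices A–C.

### A. Technical Lemma

The lemma concerns a fixed function $S$ that crosses zero near $\mu$ and grows linearly up to distance $r$. It says that the density proportional to $e^{-\lambda|S|}$ is concentrated near $\mu$.

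**Lemma 1 (Sampling Near a Zero):** Let $0\le a<\alpha\le r/2$, $\lambda>0$ and $|\mu|\le R$. Let $S:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with

$$S(\mu+t)\ge\frac{t-a}2,\qquad S(\mu-t)\le-\frac{t-a}2\qquad(a\le t\le r). \tag{6}$$

If $\widehat\mu$ has density proportional to $e^{-\lambda|S|}$ on $[-R-r,R+r]$, then

$$\mathbb P\big[|\widehat\mu-\mu|>\alpha\big]\le4e^{-\lambda(\alpha-a)/2}+\frac{16R}{r}\,e^{-\lambda r/8}. \tag{7}$$

The range $R$ appears only in the second term, whose exponent involves the large scale $r$ and not the accuracy $\alpha$. This is why no separate range estimate is needed.

### B. Our Algorithm

The algorithm favors the points $\theta$ at which the clipped residuals balance.

> **Algorithm 1: One-Step DP Mean Estimation**
>
> **Input:** Samples $X_1,\dots,X_n$. Parameters $\varepsilon,R,r>0$ and $b\in\mathbb R$, fixed in advance.
>
> With $\psi(x)=\max\{-2r,\min\{x,2r\}\}$, set
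>
> $$S(\theta)=b+\frac1n\sum_{i=1}^n\psi(\theta-X_i),\qquad\lambda=\frac{\varepsilon n}{8r}. \tag{8}$$
>
> **Output:** One draw $\widehat\mu$ from the density proportional to $e^{-\lambda|S(\theta)|}$ on $[-R-r,R+r]$.

Replacing one sample changes $S(\theta)$ by at most $4r/n$. The weight $e^{-\lambda|S(\theta)|}$ and its integral thus each change by a factor of at most $e^{\varepsilon/2}$, so **Algorithm 1 is $\varepsilon$-DP**.

Like $\psi$, the function $S$ is nondecreasing and 1-Lipschitz. It is also linear between the points $X_i\pm2r$, so the density can be sampled after one sort.

**Theorem 1 (Given Distribution):** In the setting of Section II, run Algorithm 1 with $r=4(m+\alpha)$ and $b=\mathbb E\psi(Z)$. There is a constant $C$, depending only on $M$, such that if

$$n\ge C\left(\log\frac1\beta\left(\frac1{\alpha^2}+\frac{T(\alpha)}{\varepsilon\alpha}\right)+\frac{\log(R/\beta)}{\varepsilon}\right), \tag{9}$$

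then for every $\mu\in[-R,R]$ we have $|\widehat\mu-\mu|\le\alpha$ with probability at least $1-\beta$.

Since $\log(R/\beta)\le3\log R\,\log(1/\beta)$, this proves (2).

**Theorem 2 (Given Tail Bound):** In the setting of Section II, fix $c\in(0,1)$ and let $\tau$ be a known number with $T(c\alpha)\le\tau\le(M/(c\alpha))^{1/k}$. Run Algorithm 1 with $r=\tau+2\alpha$ and $b=0$. There is a constant $C$, depending only on $M$ and $c$, such that the conclusion of Theorem 1 holds if

$$n\ge C\left(\log\frac1\beta\left(\frac{(1+\tau)^{1-k}}{\alpha^2}+\frac{\tau}{\varepsilon\alpha}\right)+\frac{\log(R/\beta)}{\varepsilon}\right). \tag{10}$$

Here the algorithm uses nothing about $\mathcal D$ except $\tau$. The upper restriction on $\tau$ loses nothing, because $G(x)\le M/x^k$. In particular, $\tau=T(c\alpha)$ is always allowed. For $k=1$, this choice turns (10) into (9) with $T(c\alpha)$ in place of $T(\alpha)$.

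## IV. Theoretical Verification

We first check the bounds on the examples of [1], and then show that the differences between the two theorems are forced.

### A. Examples

*1) Gaussian Distributions:* For a standard Gaussian, or any distribution of bounded sub-Gaussian norm, $T(\alpha/2)=O(\sqrt{\log(2/\alpha)})$. Theorem 2 with $k=1$ recovers [1, Eq. (8)].

*2) Distributions With a Bounded Moment:* If $\mathbb E|Z|^p\le1$ with $p\ge2$, take $k=M=1$, $c=1/2$ and $\tau=(2/\alpha)^{1/(p-1)}$. For constant $\beta$, Theorem 2 gives

$$n=O\left(\frac1{\alpha^2}+\frac1{\varepsilon\alpha^{p/(p-1)}}+\frac{\log R}\varepsilon\right),$$

which is the optimal rate of [5].

*3) Lévy-Stable Distributions:* Theorem 1 applies whenever the stability index exceeds 1, and $b=0$ in the symmetric case. In fact, for any given $\mathcal D$ the radius $r$ is at most $4(M+2)$, so the same proof yields (9) with $T(\alpha)$ replaced by 1.

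### B. Necessity of the Conditions

The next proposition is proved in Appendix D. It is not used in the proofs of the theorems.

**Proposition 1:** Consider $\varepsilon$-DP algorithms that have error at most $\alpha$ with probability at least $1-\beta$.

1. If the algorithm knows only $G$, $k$ and $M$ about $\mathcal D$, then (2) samples do not suffice in general, even for $k=1$.
2. With the same knowledge and any fixed $k<1$, they do not suffice even after $T(\alpha)$ is replaced by $T(c\alpha)$.
3. For every $\mathcal D$, even if it is given, $n\ge\varepsilon^{-1}\log(R/(2\alpha))$ is necessary.

Part 3 explains condition (5). If one assumes only $R\ge2$, our proofs give (9) and (10) with $\log(R/(\alpha\beta))$ in place of $\log(R/\beta)$, because $r\ge\alpha$. No algorithm can avoid this extra dependence on $\alpha$.

## V. Conclusion

The theorem of Yang, Xu and Gu follows from one use of the exponential mechanism. Since the score is monotone and Lipschitz, two sample averages control it on the whole line. A single integral then accounts for both the cost of the range and the cost of accuracy.

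## Appendix: Proofs

The theorems use two textbook inequalities [16, Ch. 2]. Let $\overline W$ be the average of $n$ independent copies of $W$, and let $u>0$.

- *Hoeffding:* If $W$ lies in an interval of length $\ell$, then $\mathbb P[\overline W-\mathbb EW>u]\le\exp(-2nu^2/\ell^2)$.
- *Bernstein:* If $|W|\le B$ and $\mathbb EW^2\le v$, then $\mathbb P[\overline W-\mathbb EW>u]\le\exp\big(-nu^2/(2v+2Bu/3)\big)$.

### A. Proof of Lemma 1

Assume $\lambda r\ge2$, since otherwise the first term of (7) exceeds 1. By (6) at $t=a$, the function $S$ has a zero $\theta_0$ within $a\le r/2$ of $\mu$. As $|S(\theta)|\le|\theta-\theta_0|$, the total weight is at least

$$\int_{-r/2}^{r/2}e^{-\lambda|t|}\,dt\ge\frac1\lambda .$$

Where $|\theta-\mu|>r$, monotonicity and (6) give $|S(\theta)|\ge(r-a)/2\ge r/4$. This part of the domain has length $2R$. Using (6) on the rest, we get

$$\mathbb P\big[|\widehat\mu-\mu|>\alpha\big]\le\lambda\left(2\int_\alpha^\infty e^{-\lambda(t-a)/2}\,dt+2Re^{-\lambda r/4}\right)=4e^{-\lambda(\alpha-a)/2}+2R\lambda e^{-\lambda r/4}.$$

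Now (7) follows from $\lambda\le(8/r)e^{\lambda r/8}$. ∎

For $\lambda=\varepsilon n/(8r)$, the right side of (7) is at most $\beta/2$ once

$$\varepsilon n\ge\frac{16r}{\alpha-a}\log\frac{16}\beta\qquad\text{and}\qquad\varepsilon n\ge64\log\frac{64R}{r\beta}. \tag{11}$$

In both theorems $r\ge2\alpha$ and $r\ge m+\alpha\ge1/R$, so the last term of (9) or (10) supplies the second condition. It remains to check the first condition, and to show that (6) holds with probability at least $1-\beta/2$.

### B. Proof of Theorem 1

The variable $S(\mu)=b-\frac1n\sum_i\psi(Z_i)$ has mean zero, and $\mathbb P[|Z|>r]\le1/4$ by Markov's inequality. By Hoeffding's inequality, except with probability $2e^{-n\alpha^2/(128r^2)}+e^{-n/8}$,

$$|S(\mu)|\le\alpha/4\qquad\text{and}\qquad |Z_i|\le r\ \text{ for at least half of the indices } i.$$

Since $r\le4(M+2)$ by (4), the exceptional probability is at most $\beta/2$ under (9).

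If $|Z_i|\le r$, the $i$th summand in (8) is not clipped for $\theta\in[\mu-r,\mu+r]$, so it has slope 1 there. The other summands are nondecreasing. Hence $\pm S(\mu\pm t)\ge t/2-\alpha/4$ for $0\le t\le r$, which is (6) with $a=\alpha/2$.

Finally, $r/(\alpha-a)\le8T(\alpha)/\alpha+16$ by (4), so (9) implies (11). ∎

### C. Proof of Theorem 2

Put $u=(1-c)\alpha/2$ and $a=c\alpha+u=\alpha-u$. Let $W$ be $Z$ clipped to $[-r,3r]$. Then $\psi(r-Z)=r-W$, so $S(\mu+r)=r-\overline W$. From $W\le Z+(|Z|-r)_+$ and $|W|\le\min\{|Z|,3r\}$ we get

$$\mathbb EW\le G(r)\le c\alpha,\qquad\mathbb EW^2\le M(3r)^{1-k}.$$

By Bernstein's inequality, $S(\mu+r)\ge r-a$ with probability at least $1-\beta/4$, provided that

$$n\ge\left(\frac{2M(3r)^{1-k}}{u^2}+\frac{2r}u\right)\log\frac4\beta .$$

This follows from (10), because $r\le2(1+\tau)$ and $r/\alpha=2+\tau/\alpha\le2+M(1+\tau)^{1-k}/(c\alpha^2)$.

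Since $S$ is 1-Lipschitz, $S(\mu+r)\ge r-a$ implies $S(\mu+t)\ge t-a$ for every $t\le r$. This gives the first half of (6). The same argument for $-Z$ gives the second half.

Finally, $r/(\alpha-a)=2(\tau/\alpha+2)/(1-c)$, so (10) implies (11). ∎

### D. Proof of Proposition 1

Parts 1 and 2 adapt standard two-point arguments [4], [5], [17]. Take $\beta=0.1$, $M=4$, $R=1/\alpha$ and $\alpha\to0$. In each case $P_+$ is a distribution with mean greater than $\alpha$, and $P_-$ is its reflection about 0. The two have the same $G$, so one algorithm must serve both. It must satisfy $\mathbb P_+[\widehat\mu>0]\ge0.9$ and $\mathbb P_-[\widehat\mu>0]\le0.1$.

*Part 1.* Let $P_+$ have mass $\alpha^2$ at $1+1/\alpha$ and the rest at 0. Its mean is $\alpha+\alpha^2$ and its variance is at most 4. Also $G(1)\le\alpha$, so $T(\alpha)\le1$.

A sample from $P_+$ differs from its reflection in $n\alpha^2$ entries on average, and so in at most $10n\alpha^2$ entries with probability at least 0.9. Iterating (1) gives

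$$0.9\le0.1\,e^{10\varepsilon n\alpha^2}+0.1,$$

whence $n\ge1/(5\varepsilon\alpha^2)$. For $\varepsilon=\alpha$ this has order $\alpha^{-3}$, whereas (2) is $O(\alpha^{-2})$.

*Part 2.* Put $q=\alpha^{1+k}$ and $\delta=2\alpha^{1-k}\le1/2$. Let $P_+$ have mass $q(1\pm\delta)/2$ at $\pm1/\alpha$ and the rest at 0. Its mean is $2\alpha$, its central moment of order $1+k$ is at most 4, and all values of $T$ are at most $1/\alpha+2\alpha$. Moreover,

$$\mathrm{KL}(P_+\|P_-)=q\delta\log\frac{1+\delta}{1-\delta}\le4q\delta^2=16\alpha^{3-k}.$$

The two laws of the sample must be at total variation distance at least 0.8. Pinsker's inequality bounds this distance by $\sqrt{n\,\mathrm{KL}(P_+\|P_-)/2}$, so $n\ge\alpha^{k-3}/16$. For $\varepsilon=1$, the bound (2) is $O(\alpha^{-2})$ even with $T(c\alpha)$, while (10) gives the correct order $\alpha^{k-3}$.

*Part 3.* This is the packing argument of [18]. Choose $\lceil R/\alpha\rceil$ means in $[-R,R]$ that are more than $2\alpha$ apart. Any two datasets differ in at most $n$ entries. By (1), the output on a fixed dataset therefore lies within $\alpha$ of each chosen mean with probability at least $e^{-\varepsilon n}/2$. These events are disjoint, so $R/\alpha\le2e^{\varepsilon n}$. ∎

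## References

[1] Z. Yang, X. Xu, and Y. Gu, "A general framework for accurate and private mean estimation," *IEEE Signal Process. Lett.*, vol. 29, 2022, doi: 10.1109/LSP.2022.3219356.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006, pp. 265–284.

[3] V. Karwa and S. Vadhan, "Finite sample differentially private confidence intervals," in *Proc. ITCS*, 2018.

[4] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," 2014, arXiv:1412.4451.

[5] G. Kamath, V. Singhal, and J. Ullman, "Private mean estimation of heavy-tailed distributions," in *Proc. COLT*, 2020, arXiv:2002.09464.

[6] A. Lowy, "Optimal user-level private stochastic convex optimization and mean estimation with heavy tails," 2026, arXiv:2611.28460.

[7] S. B. Hopkins, G. Kamath, and M. Majid, "Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism," in *Proc. STOC*, 2022, arXiv:2111.12981.

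[8] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007, pp. 94–103.

[9] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, pp. 73–101, 1964.

[10] M. Reimherr and J. Awan, "KNG: The K-norm gradient mechanism," in *Proc. NeurIPS*, 2019, arXiv:1905.09436.

[11] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *Proc. NeurIPS*, 2020.

[12] S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, and J. Ullman, "Private mean estimation with person-level differential privacy," 2024, arXiv:2405.20405.

[13] M. Yu, Z. Ren, and W.-X. Zhou, "Gaussian differentially private robust mean estimation and inference," *Bernoulli*, vol. 30, no. 4, 2024.

[14] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, pp. 1148–1185, 2012.

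[15] C. Tzamos, E.-V. Vlatakis-Gkaragkounis, and I. Zadik, "Optimal private median estimation under minimal distributional assumptions," in *Proc. NeurIPS*, 2020, arXiv:2011.06202.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.

[17] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, no. 6, pp. 2695–2725, 2016.

[18] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010, pp. 705–714.
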